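\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{\Large Exact Solution of the Euclidean Bottleneck Steiner Tree Problem
in $\R^d$\\ on Perturbed and Random Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
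\maketitle

\begin{abstract}
The Euclidean bottleneck Steiner tree problem (EBSTP) is to connect $p$ terminals
in $\R^d$, with the help of at most $k$ Steiner points, by a tree whose longest
edge is as short as possible. It is fixed-parameter tractable in $k$ in the plane,
but for $d\ge3$ the known running-time bounds have $k$ in the exponent of $p$. We
prove that it is fixed-parameter tractable in every fixed dimension in the sense
of smoothed analysis. Let the terminals be drawn independently from arbitrary
densities bounded by $\phi$ on the unit cube, and given with $b\ge3^dk\log_2p$
bits per coordinate. Then a deterministic algorithm finds the edge set of an
exactly optimal tree in expected time $2^{O(k)}(pb)^{O(1)}\phi^{2d+1}$. The proof
rests on a structural result for the second-order cone program of a fixed
topology: however thin its feasible region is, that region contains a
polynomially scaled copy of the product of its projections onto the individual
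Steiner points. If the densities lie between two positive constants, as for
uniform terminals, we obtain expected polynomial time for $b\ge\log_2p$ and all
budgets $k\le cp$, where $c>0$ depends on $d$ and on those constants.
\end{abstract}

\section{Introduction}

A network that interconnects given points of $\R^d$, the \emph{terminals}, can
often be improved by adding new nodes, the \emph{Steiner points}. When the nodes
are radio stations or signal repeaters, the quality of the network is governed by
its longest link, and the number of new nodes is limited by a budget
\citep{sw92,wd02}.

We consider the resulting \emph{Euclidean bottleneck Steiner tree problem}
(EBSTP). Its input consists of terminals $a_1,\dots,a_p\in\R^d$ and a budget $k$.
Its output is a tree on the terminals and at most $k$ freely placed Steiner points
whose longest edge has minimum length. Our concern is how the cost of an exact
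solution depends on $k$ when $d$ is an arbitrary constant.

In the plane this dependence has been studied closely. \citet{wd02} showed that
approximation within a factor below $\sqrt2$ is \textsf{NP}-hard. \citet{bclt11}
solved the problem exactly in time $f(k)p^{O(k)}$ and asked whether $k$ can be
removed from the exponent. \citet{bllsx24} did so, with running time
$k^{O(k)}p^{O(1)}$. Their proof bounds the complexity of regions delimited by
circular arcs and is specific to the plane. \citet{ws26} treat planar instances
with few terminals and many Steiner points. For the total-length objective,
\citet{bkmo26} proved that the planar problem is \textsf{W[1]}-hard in $k$, but
fixed-parameter tractable on polynomial grids.

For $d\ge3$ one can enumerate the terminals adjacent to Steiner points in time
$f(k)p^{O(k)}$. We know of no published algorithm that removes $k$ from the
exponent, in the worst case or on average. \citet{bfmp26} introduced mixed-integer
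second-order cone formulations for every dimension and tested them on random
instances with $p\le50$ and $k\le9$. The difficulty of those instances rises
steeply with $k$ and $d$. The obstacles they identify include the weak continuous
relaxation and the lack of a rule for discarding edges at Steiner points, and they
propose relating the observed dependence on $k$ to fixed-parameter tractability.

We address the underlying complexity question in the framework of smoothed
analysis \citep{st04}. We use the model of \citet{erv14}, in which an adversary
prescribes for each terminal a density bounded by $\phi$. For instance, the
adversary may place the terminals at will, after which each one is moved at random
within a cube of side $\phi^{-1/d}$.

The usual route to exact algorithms in such models is to show that the best
solution beats the second best by an inverse-polynomial margin, so that an
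approximation scheme identifies it \citep{bv06,rt09}. For the EBSTP this statement
is false. Take $k=1$ and the terminals $(\pm1,0)$, $(0,0.8)$ and $(0,0.9)$. The
Steiner point lies midway between the first two and can be joined to either of the
last two, and this tie survives every small perturbation. Ignoring slack edges
does not remove the difficulty. Where two edges at a Steiner point are almost
opposite, a third edge carries a very small Lagrange multiplier, and this effect
can compound along a path. We therefore avoid any estimate of the margin in the
objective.

Our results are the following, for every fixed $d\ge2$.
\begin{itemize}[leftmargin=*,itemsep=0.3em]
\item The EBSTP can be solved exactly in expected time
$2^{O(k)}(pb)^{O(1)}\phi^{2d+1}$ when the terminals are independent, have
densities at most $\phi$ on the unit cube, and are given with
$b\ge3^dk\log_2p$ bits per coordinate (Theorem~\ref{thm:main}). The algorithm is
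deterministic, does not need to know $\phi$, and is correct on every input.

\item For a fixed topology with $n$ edges, the feasible placements of the Steiner
points contain a copy, scaled by $1/(16n^2)$, of the product of the regions
available to the individual points (Theorem~\ref{thm:product}). This involves no
randomness. It gives a small discretization that enforces selected edge
constraints \emph{exactly} and the others approximately.

\item A branching scheme built on this discretization has depth $O(k)$ with high
probability on the instances above, once the discretization is fine enough
(Lemma~\ref{lem:depth}). The reason is that it branches only on terminals that lie
in a thin shell determined by other terminals.

\item If all densities lie between $1/\phi$ and $\phi$ for a constant $\phi$, the
EBSTP can be solved exactly in expected polynomial time for $b\ge\log_2p$ and
$k\le c(d,\phi)\,p$ (Theorem~\ref{thm:linear}). This includes the uniform
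distribution used by \citet{bfmp26}.
\end{itemize}

Section~\ref{sec:problem} fixes the model and reduces the problem to trees of
known shape. Section~\ref{sec:product} studies their feasible regions.
Section~\ref{sec:branch} describes the branching scheme, and
Section~\ref{sec:smoothed} analyzes it. Section~\ref{sec:linear} treats budgets
proportional to $p$, and Section~\ref{sec:conclusion} lists the remaining
questions.

\paragraph{Notation and symbols}
Constants in asymptotic notation may depend on $d$, and running times count bit
operations. Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\hline
Symbol & Description\\
\hline
$\norm{\cdot}$ & Euclidean norm\\
$P=\{1,\dots,p\}$ & terminals, with positions $a_i$\\
$L^\star$, $L$ & optimal value and trial level\\
$b$, $\phi$ & bits per coordinate and bound on the densities\\
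$\gamma$ & least power of two that is at least $4\sqrt d$\\
$\lambda$, $h=\lambda/\gamma$ & scale and side of a cell\\
$D=(4\gamma+1)^d$ & bound on the number of neighbors of a cell\\
$m=3^dk$ & bound on the numbers of clusters and of leaves\\
$\Theta$, $\sigma$ & template and choice of terminals for its leaves\\
$Z$, $Z_v$ & feasible region and its projection onto Steiner node $v$\\
\hline
\end{tabular}
\end{table}

\section{Problem definition and basic properties}\label{sec:problem}

Let $d\ge2$, $p\ge2$ and $k\ge1$. The terminals lie in $[0,1)^d$, their
coordinates are multiples of $2^{-b}$, and they may coincide. For a finite set
$X\subset\R^d$, let $G_L(X)$ be the graph on the terminals and $X$ in which two
points are adjacent if their distance is \emph{less than} $L$. Then $L^\star<L$
if and only if $G_L(X)$ is connected for some $X$ with $|X|\le k$.

We use two facts from \citet[Sections 2 and 5.6]{bfmp26}. The set $X$ may be taken
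in the convex hull of the terminals, because projection onto it does not increase
distances. Also, by the triangle inequality,
\begin{equation}\label{eq:diam}
L^\star\ge\norm{a_i-a_j}/(p+k-1),\qquad i,j\in P.
\end{equation}
The case in which all terminals coincide is trivial, so we assume $L^\star>0$.

An instance is \emph{$\phi$-perturbed} if each $a_i$ is obtained by rounding down
the coordinates of a random point $\tilde a_i\in[0,1)^d$, where the $\tilde a_i$
are independent and have densities at most $\phi$. The densities need not be
equal. To solve an instance \emph{exactly} is to output the edge set of an optimal
tree. The Steiner coordinates, which are irrational in general, are then the
solution of one continuous second-order cone program.

\subsection{Programs with a fixed topology}

A \emph{tree program} consists of a tree with at least one edge, a fixed position
$x_\ell\in\R^d$ for each leaf $\ell$, and a factor $\kappa_e\in\{1,2\}$ for each
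edge. The set $S$ of the other nodes, called Steiner nodes, carries variables
$x_v\in\R^d$. Orient the edges arbitrarily and write $x_e:=x_u-x_v$ for
$e=(u,v)$. The \emph{value} of the program and its \emph{region at level $L$} are
\[
V:=\min_x\max_e\frac{\norm{x_e}}{\kappa_e},\qquad
Z:=\bigl\{x\in(\R^d)^S:\norm{x_e}<\kappa_eL\text{ for all }e\bigr\}.
\]
The set $Z$ is open, bounded and convex, and it is nonempty exactly when $V<L$.
Distances between terminals, and levels $L$, are values of programs with one edge.

\begin{lemma}\label{lem:convex}
Consider tree programs with at most $n$ edges whose leaves have dyadic coordinates
of at most $b'$ bits, and a dyadic level $L>0$ of at most $b'$ bits.
\begin{enumerate}[label=\rm(\roman*),nosep]
\item Two distinct values of such programs differ by at least
$2^{-2^{O(n)}b'}$.
\item In time $2^{O(n)}(b')^{O(1)}$ one can decide whether $V<L$. If so, and if
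$S\neq\emptyset$, one can compute within the same time a rational point $o$ and a
rational ellipsoid $\mathcal E$ centered at the origin such that
$o+\mathcal E/\rho\subseteq Z\subseteq o+\mathcal E$, where $\rho=n^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following case of \citet[Theorem 1]{jpt13}. Let a compact subset of
$\R^N$, $N\ge2$, be defined by $O(N)$ equations and weak inequalities of degree at
most two, with integer coefficients of at most $b''$ bits. The minimum of a
further such polynomial on a connected component is either zero or at least
$2^{-2^{O(N)}b''}$ in absolute value.

The number $V^2$ is the least $t$ with $\norm{x_e}^2\le\kappa_e^2t$ for all $e$.
This convex program is strictly feasible, and its optimality conditions are
\begin{gather*}
s_e=\kappa_e^2t-\norm{x_e}^2\ge0,\qquad w_e\ge0,\qquad w_es_e=0
\qquad\text{for all }e,\\
\sum_e\kappa_e^2w_e=1,\qquad
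\sum_{u\text{ adjacent to }v}w_{uv}(x_v-x_u)=0\qquad\text{for all }v\in S.
\end{gather*}
They define a nonempty compact set on which $t=V^2$. Clear denominators and apply
the quoted bound to $t_1-t_2$ on the product of two such sets. Division by
$V_1+V_2\le2^{O(b')}$ gives~(i).

If $V<L$, then $Z$ contains the open ball of radius $(L-V)/2$ around a minimizer,
and (i) bounds this radius from below. Hence the ellipsoid method decides whether
$Z$ is empty within the stated time. For a convex body in $\R^N$ with a separation
oracle and known inner and outer radii, the shallow-cut ellipsoid method finds in
polynomial time concentric homothetic inner and outer ellipsoids of ratio
$(N+1)\sqrt N$ \citep[Theorem 4.6.1]{gls88}. Apply it to the closure of $Z$ and
halve the inner ellipsoid.
\end{proof}

\subsection{Reduction to templates}\label{sec:templates}

The reduction in this subsection adapts the cluster contraction of \citet{bclt11}
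and the guessing of grid cells of \citet{bllsx24}.

The \emph{scale} of a level $L\in(0,\gamma]$ is the power of two $\lambda$ with
$\lambda<L\le2\lambda$. At scale $\lambda$ we partition $[0,1)^d$ into half-open
cubic \emph{cells} of side $h=\lambda/\gamma$, each of diameter at most
$\lambda/4$. Two cells are \emph{neighbors} if their integer indices differ by at
most $2\gamma$ in every coordinate. A cell has at most $D$ neighbors, itself
included, and points at distance less than $2\lambda$ lie in neighboring cells.
The \emph{clusters} at level $L$ are the components of $G_L(\emptyset)$. All
terminals of a cell belong to one cluster.

A \emph{template} $\Theta$ is a tree with $s\ge1$ Steiner nodes and at most $3^ds$
leaves, together with a cell $Q_v$ for each node $v$. Adjacent nodes have
neighboring cells, and distinct leaves have distinct cells. Since there are at
most $4^N$ ordered rooted trees on $N$ nodes, only $2^{O(s)}$ templates with at
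most $s$ Steiner nodes use a given cell, and they can be listed in as many steps.

A \emph{choice} $\sigma$ assigns to each leaf $\ell$ a terminal $\sigma(\ell)$
lying in $Q_\ell$. A template is \emph{occupied} if it has a choice. Let
$V(\Theta,\sigma)$ be the value of the tree program with these leaf positions and
all factors equal to one, and let $V(\Theta):=\min_\sigma V(\Theta,\sigma)$. The
Steiner nodes are not confined to their cells, which serve only for counting. A
family of templates \emph{connects} a set of clusters if these clusters form a
connected hypergraph when each template contributes the set of clusters that meet
its leaf cells.

\begin{lemma}\label{lem:assembly}
We have $L^\star<L$ if and only if the clusters at level $L$ are connected by a
family of templates with $V(\Theta)<L$ that has at most $k$ Steiner nodes in
total. In that case there are at most $m=3^dk$ clusters.
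\end{lemma}

\begin{proof}
Such a family, together with spanning trees of the clusters, gives a connected
graph with all edges shorter than $L$.

Conversely, let $G_L(X)$ be connected, with $X\subset[0,1)^d$ and $|X|\le k$.
Contract the clusters, take a spanning tree, delete Steiner leaves repeatedly, and
split the tree at the cluster nodes. No edge joins two clusters. Each piece is
therefore a tree with at least one Steiner node whose leaves are terminals of
distinct clusters. The leaves adjacent to one Steiner point are within $L$ of it
and at least $L$ from each other, so there are at most $3^d$ of them, by comparing
volumes of balls. Each piece, with the cells of its nodes, is thus a template of
value less than $L$. If there is more than one cluster, every cluster contains a
leaf, which gives the last assertion.
\end{proof}

Given the templates with $V(\Theta)<L$, a cheapest connecting family for $N$
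clusters is a shortest path among the $2^N$ sets of clusters. The path starts at a
single cluster, and each step adds the clusters of a template that meets the
current set.

We find $L^\star$ by the following \emph{outer search}. Test
$L=\gamma,\gamma/2,\gamma/4,\dots$ until the answer to ``$L^\star<L$?'' is
negative, say at $L=\lambda^*$. Then bisect $[\lambda^*,2\lambda^*]$, and return a
spanning tree of the graph obtained in the last positive test.

\begin{lemma}\label{lem:outer}
The outer search visits $O(b+\log(p+k))$ scales, all greater than $L^\star/4$.
Suppose that the positive tests at scale $\lambda^*$ use only templates with at
most $s$ Steiner nodes each. Then $2^{O(s)}b$ bisection steps suffice for an
exact solution.
\end{lemma}

\begin{proof}
We have $\lambda^*\le L^\star<2\lambda^*$, and the least scale visited is
$\lambda^*/2$. With \eqref{eq:diam}, this gives the first assertion.

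After a positive test at a level $L\in(L^\star,2\lambda^*]$, let $U$ be the
maximum of the values $V(\Theta,\sigma)$ and the terminal distances used. Then
$L^\star\le U<L$. Moreover, $U$ belongs to the finite set of values of tree
programs with $O(s)$ edges and leaves at terminals. Letting $L$ decrease to
$L^\star$ shows that $L^\star$ belongs to this set too. Hence $U=L^\star$ once the
interval is shorter than the bound of Lemma~\ref{lem:convex}(i).
\end{proof}

A choice $\sigma$ is \emph{representative} if, for every
$L\in(\lambda,2\lambda]$, the inequality $V(\Theta)<L$ implies
$V(\Theta,\sigma)<L$. At each scale there are at most $2^{O(k)}p$ occupied
templates with at most $k$ Steiner nodes. By
Lemmas~\ref{lem:convex}--\ref{lem:outer}, the EBSTP is solved in time
$2^{O(k)}(pb)^{O(1)}$ once representative choices for these templates are known at
the visited scales. A template can have $p^{\Omega(k)}$ choices, so finding a
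representative one is the main task.

\section{Product structure of the feasible region}\label{sec:product}

When $L$ is close to the value of a tree program, its region $Z$ can be far too
thin to contain a point of a uniform grid of moderate size. A grid adapted to $Z$
as a whole avoids this, but dynamic programming on the tree needs a separate grid
for each node. The next theorem shows that separate grids suffice. Let
$Z_v:=\{x_v:x\in Z\}$, and let $Z_v-Z_v$ be its set of differences.

\begin{theorem}\label{thm:product}
Let $Z\neq\emptyset$ be the region at level $L$ of a tree program with $n\ge2$
edges. There is a point $z\in Z$ such that
\[
z+\frac1{16n^2}\prod_{v\in S}(Z_v-Z_v)\;\subseteq\;Z .
\]
\end{theorem}

\begin{proof}
Let $z$ be the analytic center of $Z$ \citep{son86}, that is, the maximizer of
$\sum_e\log(\kappa_e^2L^2-\norm{x_e}^2)$. Put
$w_e:=1/(\kappa_e^2L^2-\norm{z_e}^2)$. Extend each displacement
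$\xi\in(\R^d)^S$ by zero on the leaves, and define
\[
\alpha_e(\xi):=2w_e\ip{z_e}{\xi_e},\qquad \beta_e(\xi):=w_e\norm{\xi_e}^2 .
\]
Then $z+\xi\in Z$ if and only if $\alpha_e(\xi)+\beta_e(\xi)<1$ for all $e$.
Stationarity at $z$ says that
\begin{equation}\label{eq:stat}
\sum_e\alpha_e(\xi)=0\qquad\text{for every }\xi .
\end{equation}

Fix $\xi$ with $z+\xi\in Z$. Summing the $n$ inequalities gives
$\sum_e\beta_e(\xi)<n$. The numbers $\alpha_e(\xi)$ are less than one and sum to
zero, so $\sum_e|\alpha_e(\xi)|<2n$. These standard estimates control the
\emph{relative} motion of the two ends of an edge. We claim that each end is
controlled separately: for every edge $e$ and each endpoint $u\in S$ of $e$,
\begin{equation}\label{eq:ends}
|2w_e\ip{z_e}{\xi_u}|\le2n,\qquad w_e\norm{\xi_u}^2\le4n^3 .
\end{equation}

Let $T_u$ be the component containing $u$ after $e$ is deleted. Apply
\eqref{eq:stat} to the displacement that equals $\xi$ on $T_u$ and zero elsewhere.
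The term of $e$ is $\pm2w_e\ip{z_e}{\xi_u}$, the term of an edge $f$ of $T_u$ is
$\alpha_f(\xi)$, and the other terms vanish. This proves the first inequality.

For the second, call an edge $f$ \emph{heavy} if $w_f\ge w_e/(4n)$. We show that a
path of heavy edges in $T_u$ leads from $u$ to a leaf of the program. If
$\norm{z_e}\le L/2$, then $w_e\le4/(3L^2)$, whereas every $w_f$ is at least
$1/(4L^2)$. All edges are then heavy, and the path exists.

Now let $\norm{z_e}>L/2$. Let $A$ be the set of nodes reached from $u$ along heavy
edges of $T_u$, and suppose that $A\subseteq S$. Apply \eqref{eq:stat} to the
displacement that equals $z_e/\norm{z_e}$ on $A$ and zero elsewhere. Apart from
$e$, only edges that are not heavy leave $A$, and each has length less than $2L$.
Therefore
\[
w_e\norm{z_e}\le n\cdot\frac{w_e}{4n}\cdot2L=\frac{w_eL}2,
\]
a contradiction. So the path exists in both cases. As $\xi$ vanishes at its last
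node, the Cauchy--Schwarz inequality gives
\[
w_e\norm{\xi_u}^2\le n\sum_{f\text{ on the path}}w_e\norm{\xi_f}^2
\le4n^2\sum_f\beta_f(\xi)\le4n^3 .
\]
This proves \eqref{eq:ends}, which thus holds for every vector
$\xi_u\in Z_u-z_u$.

Finally, let $\eta\in\prod_v(Z_v-Z_v)$ and $t:=1/(16n^2)$. Each $\eta_e$ is a
signed sum of at most four vectors that satisfy \eqref{eq:ends} for $e$. Hence
\[
\alpha_e(t\eta)+\beta_e(t\eta)\le8nt+64n^3t^2=\frac1{2n}+\frac1{4n}<1,
\]
and $z+t\eta\in Z$.
\end{proof}

\begin{corollary}\label{cor:net}
In the setting of Lemma~\ref{lem:convex}, let $Z\ne\emptyset$ and
$S\neq\emptyset$, and let $\eps\le1/2$ be a power of two. A deterministic
algorithm computes sets $N_v\subset\mathbb Q^d$ of size $n^{O(1)}\eps^{-d}$ such
that every $x\in Z$ has a point
\[
x'\in Z\cap\prod_{v\in S}N_v\qquad\text{with}\qquad
\norm{x'_v-x_v}\le\eps L\quad\text{for all }v\in S.
\]
Its running time is $2^{O(n)}(b'+\log(1/\eps))^{O(1)}\eps^{-d}$.
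\end{corollary}

\begin{proof}
Take $o$ and $\mathcal E$ from Lemma~\ref{lem:convex}, and let $\mathcal E_v$ be
the projection of $\mathcal E$ onto node $v$. Diagonalize its quadratic form over
the rationals and round the square roots within a factor of two. This gives a
rational parallelepiped $B_v=-B_v$ with
$\mathcal E_v\subseteq B_v\subseteq2d\,\mathcal E_v$. Thus
$Z_v\subseteq o_v+B_v$ and $B_v/(2d\rho)\subseteq Z_v-Z_v$.

Put $\theta:=\eps/(8n)$, $t:=1/(16n^2)$ and $\nu:=\lceil2d\rho/(\theta t)\rceil$.
Divide $o_v+B_v$ into $\nu^d$ translates of $B_v/\nu$, and let $N_v$ be the set of
their centers. Every point of $Z_v$ differs from a point of $N_v$ by an element of
$\theta t(Z_v-Z_v)$.

Given $x\in Z$, round each component of $(1-\theta)x+\theta z\in Z$ in this way.
The result is
\[
x'=(1-\theta)x+\theta(z+t\eta),\qquad \eta\in\prod_v(Z_v-Z_v),
\]
which lies in $Z$ by Theorem~\ref{thm:product} and convexity. Since $Z_v$ is
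within $2nL$ of a leaf, $\norm{x'_v-x_v}\le2\theta\diam(Z_v)\le\eps L$.
\end{proof}

\section{Branching on terminal--Steiner edges}\label{sec:branch}

Fix an occupied template $\Theta$ at scale $\lambda$ with at most $k$ Steiner
nodes, a level $L\in[\lambda,2\lambda]$ and a tolerance $\eps$. Number the leaves
$1,2,\dots$, and let $v(\ell)$ be the Steiner node adjacent to leaf $\ell$. We
decide exactly whether $V(\Theta)<L$.

A \emph{subproblem} is a pair $(I,F)$ of disjoint sets of terminals. The terminals
of $I$ are \emph{imposed} and lie in distinct leaf cells, and those of $F$ are
\emph{forbidden}. A choice is \emph{compatible} if it uses every terminal of $I$
and none of $F$. A leaf is \emph{free} if its cell contains no imposed terminal.

Define a tree program as follows. A leaf that is not free sits at its imposed
terminal. A free leaf sits at the center of its cell, and its edge has factor two.
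All other factors are one. Let $Z(I)$ be the region of this program at level $L$.
Let $N(I):=Z(I)\cap\prod_vN_v$, with the sets $N_v$ of Corollary~\ref{cor:net},
and $N(I):=\emptyset$ if $Z(I)$ is empty. Note that \emph{$N(I)$ does not depend
on the terminals outside $I$}.

A point $x\in N(I)$ is \emph{admissible} for a compatible choice $\sigma$ if
\begin{equation}\label{eq:adm}
\norm{x_{v(\ell)}-a_{\sigma(\ell)}}<(1+\eps)L
\end{equation}
for every free leaf $\ell$. A free leaf is \emph{long} if the left-hand side is at
least $L$. Let $\mu(\sigma)$ be the least number of long leaves over the
admissible points, and $\mu(\sigma):=\infty$ if there is no such point.

Starting from $(\emptyset,\emptyset)$, we process subproblems depth-first.
\begin{enumerate}[leftmargin=*,itemsep=0.2em]
\item If no compatible choice has finite $\mu$, discard the subproblem.
\item Otherwise find the lexicographically first compatible choice $\sigma$ that
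minimizes $\mu$, and a point $x$ attaining $\mu(\sigma)$.
\item If $\mu(\sigma)=0$, stop and return $\sigma$.
\item Otherwise take a long leaf $\ell$ and \emph{branch} on $i:=\sigma(\ell)$,
creating $(I\cup\{i\},F)$ and $(I,F\cup\{i\})$.
\end{enumerate}

\begin{proposition}\label{prop:branch}
The scheme returns a choice with $V(\Theta,\sigma)<L$ if one exists, and otherwise
ends without a choice. If $\lambda,\eps\ge2^{-b/2}$ and $L$ has $2^{O(k)}b$ bits,
each subproblem takes time $2^{O(k)}(pb)^{O(1)}\eps^{-2d}$.
\end{proposition}

\begin{proof}
Each branching enlarges $I\cup F$ and partitions the compatible choices, so the
scheme terminates. If $\mu(\sigma)=0$, the point $x$ makes every edge shorter than
$L$. Conversely, let $\sigma$ be compatible, and let $x$ make all its edges
shorter than $L$. Cells have diameter less than $L$, so $x\in Z(I)$. The point
$x'$ of Corollary~\ref{cor:net} is then admissible for $\sigma$, and the
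subproblem is not discarded.

For Steps 1 and 2, charge a free leaf $\ell$ the amount
$\sigma(\ell)(p+1)^{m-\ell}$, plus $(p+1)^m$ if it is long. Minimizing the total
charge minimizes first the number of long leaves and then $\sigma$
lexicographically. Every charge and every constraint involves only the two ends of
one edge. Dynamic programming on $\Theta$, with state set $N_v$ at node $v$, finds
the minimum within the stated time.
\end{proof}

A \emph{run} with tolerance $\eps$ finds a representative choice by calling the
scheme at a sequence of levels. If the answer at $2\lambda$ is negative, every
choice is representative. If the answer at $\lambda$ is positive, the choice
returned is representative. Otherwise the run bisects $[\lambda,2\lambda]$ for a
fixed number $2^{O(k)}b$ of steps. By Lemma~\ref{lem:convex}(i), the last choice
returned has value $V(\Theta)$. All answers are exact, so \emph{the levels of a
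run are determined by $V(\Theta)$}.

\section{Analysis on perturbed instances}\label{sec:smoothed}

We first bound the probability that a terminal lies near the boundary of a union
of equal balls. The bound does not depend on the number of balls. The volume
comparison behind it goes back to \citet{kne51}.

\begin{lemma}\label{lem:shell}
Let $R$ be a fixed finite subset of a ball of radius $2L$, let $\eps\le1/2$, and
suppose that $\eps L\ge2^{-b}$. Every terminal of a $\phi$-perturbed instance
satisfies
\[
\Pr\bigl[L\le\dist(a_i,R)<(1+\eps)L\bigr]=O(\phi\,\eps L^d).
\]
\end{lemma}

\begin{proof}
We may assume $R\neq\emptyset$. Let $U(t):=\{y:\dist(y,R)<t\}$ and $0<t\le t'$.
Each Voronoi cell of $R$ is convex and contains its site. Contraction toward the
site by the factor $t/t'$ therefore maps the part of $U(t')$ in that cell into the
part of $U(t)$ in that cell. Hence $\vol U(t)\ge(t/t')^d\vol U(t')$, which also
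holds for $t=0$, and
\[
\vol\bigl(U(t')\setminus U(t)\bigr)\le d\,\frac{t'-t}{t'}\,\vol U(t').
\]
Put $\delta:=(1+\sqrt d)\eps$, $t:=\max\{0,(1-\delta)L\}$ and $t':=(1+\delta)L$.
Since $\norm{a_i-\tilde a_i}\le\sqrt d\,\eps L$, the event in the statement
implies $\tilde a_i\in U(t')\setminus U(t)$. Finally, $\vol U(t')=O(L^d)$.
\end{proof}

Set $q:=2d+1$. Call a run \emph{deep} if, at one of its levels, it creates a
subproblem with $|I\cup F|>qm$. The terminals on which it branches are selected
adaptively, so Lemma~\ref{lem:shell} does not apply to them directly. We describe
a deep run by a short record from which the relevant sets $R$ can be rebuilt
without looking at these terminals. Reconstruction arguments of this type were
used by \citet{mo12} and \citet{br15} to count Pareto optima.

\begin{lemma}\label{lem:depth}
Fix a template $\Theta$ with at most $k$ Steiner nodes at a scale
$\lambda\ge2^{-b/2}$, and a tolerance $\eps\in[2^{-b/2},1/2]$. On a
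$\phi$-perturbed instance,
\[
\Pr[\Theta\text{ is occupied and its run is deep}]
\le2^{O(k)}\,b\,(p\,\phi\,\eps\,\lambda^d)^q .
\]
\end{lemma}

\begin{proof}
\emph{(i) The record of a deep run.} Suppose that at the $j$th level $L$ of the
run, a path from the root contains more than $qm$ branchings. They are on distinct
terminals. Let $\sigma_0$ be the lexicographically first choice that minimizes
$V(\Theta,\cdot)$, and let $W_0$ be its set of terminals.

For $r=1,\dots,q$, let $(I_r,F_r)$ be the first subproblem on the path that
branches on a terminal $i_r\notin W_{r-1}$. Let $\sigma_r$ be the choice found
there, $\ell_r$ the leaf of $i_r$, and $\mu_r:=\mu(\sigma_r)$. Obtain $W_r$ from
$W_{r-1}$ by adding \emph{all} terminals of $\sigma_r$. The subproblem exists
because $|W_{r-1}|\le rm\le qm$. By construction,
\begin{equation}\label{eq:chain}
I_r\cup F_r\subseteq W_{r-1},\qquad i_r\in W_r\setminus W_{r-1}.
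\end{equation}

The \emph{record} consists of $j$, the triples $(i_r,\ell_r,\mu_r)$, and one word
over three letters for each $r$. The word states, for the elements of $W_{r-1}$ in
increasing order, whether they belong to $I_r$, to $F_r$ or to neither. It does
not name these elements. Padding the words to length $qm$, we see that the number
of possible records is at most
\begin{equation}\label{eq:records}
2^{O(k)}b\,\bigl(p\,m^2\,3^{qm}\bigr)^q=2^{O(k)}b\,p^q .
\end{equation}

\emph{(ii) Reconstruction.} Put $P_r:=P\setminus\{i_r,\dots,i_q\}$, so that
$P_1\subset P_2\subset\cdots$. By \eqref{eq:chain}, $W_{r-1}\subseteq P_r$. We
claim that the record and the positions of the terminals of $P_r$ determine $L$,
$W_{r-1}$, $I_r$, $F_r$ and $N(I_r)$.

The choice $\sigma_0$ uses only terminals of $P_1$, so it is also the first
minimizer among the choices within $P_1$. This determines $W_0$ and $V(\Theta)$,
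and with $j$ it determines $L$. Once $W_{r-1}$ is known, the $r$th word gives
$I_r$ and $F_r$. The positions of $I_r\subseteq P_r$ then give $N(I_r)$.

For the step from $r$ to $r+1$, note that $\mu(\sigma)$ at $(I_r,F_r)$ depends
only on the data already recovered and on the positions of the terminals of
$\sigma$. The choice $\sigma_r$ lies within $P_{r+1}$. It is therefore the first
minimizer of $\mu$ among the compatible choices within $P_{r+1}$, which determines
$W_r$. This proves the claim.

\emph{(iii) The shells.} Consider the points $x\in N(I_r)$ for which every free
leaf other than $\ell_r$ can be assigned a terminal of $P_r\setminus F_r$ in its
cell, so that \eqref{eq:adm} holds at these leaves and fewer than $\mu_r$ of them
are long. Let $R_r$ be the set of the components $x_{v(\ell_r)}$ of these points.
By (ii), it is determined by the record and the positions of $P_r$. As $\ell_r$ is
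free, $R_r$ lies within $2L$ of the center of $Q_{\ell_r}$. We claim that
\begin{equation}\label{eq:inshell}
L\le\dist(a_{i_r},R_r)<(1+\eps)L,\qquad r=1,\dots,q.
\end{equation}

The point found in Step 2 at $(I_r,F_r)$ has $\mu_r-1$ long leaves other than
$\ell_r$. The terminals of $\sigma_r$ other than $i_r$ belong to
$P_r\setminus F_r$. So this point contributes to $R_r$, which proves the upper
bound. If some point of $R_r$ were at distance less than $L$ from $a_{i_r}$, we
could extend the corresponding assignment by giving $i_r$ to $\ell_r$. This would
be a compatible choice with $\mu<\mu_r$, contrary to the minimality of $\mu_r$.

\emph{(iv) The probability of a record.} Fix a record. Apply the reconstruction of
(ii) and (iii) to an arbitrary instance, and put $R_r:=\emptyset$ if one of its
steps is undefined or $\ell_r$ is not free. Reveal the terminals of $P_1$, and
then $a_{i_1},\dots,a_{i_q}$ in this order. The level $L\in[\lambda,2\lambda]$ and
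the set $R_r$ are known before $a_{i_r}$ is revealed. By independence and
Lemma~\ref{lem:shell}, all $q$ conditions \eqref{eq:inshell} hold with probability
$O(\phi\eps\lambda^d)^q$. A union bound over the records, counted in
\eqref{eq:records}, completes the proof.
\end{proof}

We now decrease the tolerance until a run is not deep. This parallels the adaptive
precision of \citet{bv06}. As in \citet{rt09}, the exponent $q$ is what turns the
tail bound into a bound on the expectation.

\begin{theorem}\label{thm:main}
For every fixed $d\ge2$ there is a deterministic algorithm that solves every
instance of the EBSTP exactly. On $\phi$-perturbed instances with
$b\ge3^dk\log_2p$, its expected running time is
\[
2^{O(k)}\,(pb)^{O(1)}\,\phi^{2d+1}.
\]
\end{theorem}

\begin{proof}
We use the outer search of Section~\ref{sec:templates}. At each visited scale we
need a representative choice for every occupied template with at most $k$ Steiner
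nodes. Put $J:=\lfloor b/2\rfloor$.

If $\lambda\ge2^{-b/2}$, perform runs with $\eps=2^{-1},2^{-2},\dots,2^{-J}$.
Abort a run as soon as it becomes deep, and stop at the first run that finishes.
If all runs are aborted, or if $\lambda<2^{-b/2}$, perform the same bisection with
each level tested by enumerating all choices. The result is representative in
every case, so the algorithm is correct.

Let $\tau=2^{O(k)}(pb)^{O(1)}$ be large enough for the following estimates. Until
it is aborted, a run processes $2^{O(k)}$ subproblems at each of its $2^{O(k)}b$
levels. By Proposition~\ref{prop:branch}, the $j$th run costs at most
$\tau2^{2dj}$. Enumeration costs at most $\tau p^m\le\tau2^b\le\tau2^{2d(J+1)}$,
so we may count it as run $J+1$.

Fix a scale $\lambda\ge2^{-b/2}$, whether visited or not. It has at most
$2^{O(k)}\lambda^{-d}$ templates with at most $k$ Steiner nodes, and at most
$2^{O(k)}p$ of them are occupied. Run $j+1$ takes place only if run $j$ is deep.
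By Lemma~\ref{lem:depth}, the expected cost at this scale is at most
\[
2^{O(k)}p\,\tau+2^{O(k)}\lambda^{-d}\sum_{j=1}^{J}
\tau\,2^{2d(j+1)}\,b\,\bigl(p\,\phi\,2^{-j}\lambda^d\bigr)^{2d+1}.
\]
Since $\lambda=O(1)$ and $\phi\ge1$, this is $2^{O(k)}(pb)^{O(1)}\phi^{2d+1}$.
There are $O(b)$ such scales.

By Lemma~\ref{lem:outer}, a scale below $2^{-b/2}$ is visited only if
$L^\star<4\cdot2^{-b/2}$. Then \eqref{eq:diam} gives
$\norm{\tilde a_1-\tilde a_2}=O((p+k)2^{-b/2})$. As $d\ge2$, this event has
probability $O(\phi(p+k)^d2^{-b})$. The total cost at these scales is at most
$2^{O(k)}(pb)^{O(1)}2^b$, so their expected cost is also within the stated bound.
\end{proof}

\begin{remark}\label{rem:hard}
An expected running time polynomial in $p$, $k$, $b$ and $\phi$ would imply
$\textsf{NP}=\textsf{ZPP}$. Embed one of the planar instances of \citet{wd02}, in
which $k$ is polynomially bounded, in the unit cube with diameter at least $1/4$.
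By \eqref{eq:diam}, $L^\star\ge1/(4(p+k))$. Resample each terminal within a dyadic
cube that contains it and has diameter at most $1/(400(p+k))$, which requires only
$\phi=(p+k)^{O(1)}$. Every edge length changes by at most $L^\star/50$. An optimal
topology for the new instance thus has value at most $1.04L^\star$ on the original
one, and $1.04<\sqrt2$.
\end{remark}

\section{Budgets proportional to the number of terminals}\label{sec:linear}

The instances of Remark~\ref{rem:hard} leave most of the cube empty. In this
section $\phi$ is a constant and all densities lie in $[1/\phi,\phi]$ throughout
the cube. We show that, for budgets up to a constant fraction of $p$, the problem
splits into small independent parts. The count of connected sets of cells is a
standard device for random geometric graphs \citep{pen03}.

\subsection{Decomposition into islands}

Fix a scale, and let $\Gamma$ be the graph that joins distinct neighboring cells.
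A cell is \emph{exposed} if one of its neighbors, possibly the cell itself,
contains no terminal. The components that the exposed cells induce in $\Gamma$ are
the \emph{islands}. Those induced by the other cells are the \emph{seas}. For a
set $H$ of cells, let $\bar H$ be the set of all their neighbors, so that
$H\subseteq\bar H$ and $|\bar H|\le D|H|$.

For an island $H$ and a level $L$ of this scale, consider the templates with
$V(\Theta)<L$ that have all their cells in $\bar H$ and at most $D|H|$ Steiner
nodes. Let $k_H$ be the least total number of Steiner nodes in a family of such
templates that connects the clusters meeting $\bar H$. Put $k_H:=\infty$ if there
is no such family.

\begin{lemma}\label{lem:islands}
For every instance, $L^\star<L$ if and only if $\sum_Hk_H\le k$.
\end{lemma}

\begin{proof}
The neighbors of a cell that is not exposed form a box of nonempty cells.
Terminals in cells with a common facet are within $\lambda/2$ of each other, so
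all terminals of this box belong to one cluster. Consequently, all terminals of a
sea belong to one cluster.

Let $\Gamma'$ be the simple graph obtained from $\Gamma$ by contracting each
island and each sea. It is connected. We show that it is a tree, by a cycle-space
argument in the manner of \citet{tim13}. Modulo two, every closed walk of $\Gamma$
is a sum of triangles. Indeed, an edge whose cells have $\ell_1$ index distance at
least two forms a triangle with two shorter edges. Closed walks of unit edges are
sums of unit squares, and a unit square is a sum of two triangles. In each
triangle, two cells belong to the same island or the same sea, so its image in
$\Gamma'$ is zero modulo two. Every cycle of $\Gamma'$ would be the image of a
closed walk of $\Gamma$, so there is none.

Suppose that $\sum_Hk_H\le k$, and take the union of the corresponding families.
The terminals of each $\bar H$ are then connected, and so are those of each sea.
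If a sea is adjacent to $H$, it shares a nonempty cell with $\bar H$. As $\Gamma'$
is connected, all terminals are connected, and $L^\star<L$.

Conversely, let $X\subset[0,1)^d$ with $|X|\le k$ be inclusion-minimal such that
$G_L(X)$ is connected. No point of $X$ lies in a sea. Otherwise every point
adjacent to it would share a cell with a terminal of the box described above, and
it could be deleted. Moreover, $X$ has at most $D$ points in each cell. To see
this, select one edge for each pair of distinct cells that is joined by an edge.
Points of the same cell are mutually adjacent, so a point of $X$ on no selected
edge could be deleted. The part $X_H$ of $X$ in an island $H$ thus has at most
$D|H|$ points.

Take a path of $G_L(X)$ between two terminals of $\bar H$, and consider a maximal
subpath outside $H$. Both its ends lie in $\bar H\setminus H$, hence in seas
adjacent to $H$. Since $\Gamma'$ is a tree and the subpath avoids $H$, these seas
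are the same. The two ends are therefore terminals of one cluster, and the subpath
can be replaced by a path in that cluster.

It follows that the clusters meeting $\bar H$ lie in one component of $G_L(X_H)$.
This component contains no other cluster, because every point adjacent to $X_H$
lies in $\bar H$. Splitting it into templates as in Lemma~\ref{lem:assembly} gives
$k_H\le|X_H|$. Summing over the islands completes the proof.
\end{proof}

\subsection{Expected running time}

Let $n_Q$ be the number of terminals in a cell $Q$, and put
$\Pi_H:=\prod_{Q\in\bar H}(1+n_Q)$. A template with all its cells in $\bar H$ has
at most $\Pi_H$ choices.

\begin{lemma}\label{lem:moment}
Let the terminals be independent with densities in $[1/\phi,\phi]$, and let
$b\ge\log_2p$. For every $\Lambda\ge1$ there is $M=M(d,\phi,\Lambda)\ge1$ such
that, at every scale with $ph^d\ge M$,
\[
\E\sum_{\text{islands }H}\Lambda^{|H|}\,\Pi_H^2\le p .
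\]
\end{lemma}

\begin{proof}
We have $h\ge1/p\ge2^{-b}$, so rounding does not move a terminal out of its cell.
A connected set of $s$ cells can be traversed by a walk of fewer than $2s$ steps,
so there are at most $h^{-d}D^{2s}\le pD^{2s}$ such sets. If such a set $H$ is an
island, each of its cells has an empty neighbor. Then $\bar H$ contains a set $A$
of at least $s/D$ empty cells, and there are at most $2^{Ds}$ possibilities for
$A$.

Put $\delta:=1/(6\phi^2D^2)$. Bernoulli's inequality gives
$(1+n)^2\le\delta^{-2}(1+3\delta)^n$ for all integers $n\ge0$. For fixed $H$ and
$A$, independence yields
\begin{align*}
\E\bigl[\Pi_H^2\,\mathbf 1_{A\text{ is empty}}\bigr]
&\le\delta^{-2Ds}\prod_{i\in P}
  \bigl(1-\Pr[a_i\in A]+3\delta\Pr[a_i\in\bar H]\bigr)\\
&\le\delta^{-2Ds}\exp\Bigl(ph^ds\Bigl(3\delta\phi D-\frac1{\phi D}\Bigr)\Bigr)
\le\delta^{-2Ds}e^{-Ms/(2\phi D)} .
\end{align*}
The expectation in the statement is therefore at most
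$p\sum_{s\ge1}\bigl(\Lambda D^22^D\delta^{-2D}e^{-M/(2\phi D)}\bigr)^s$. Choose
$M$ so that the ratio of this series is at most $1/2$.
\end{proof}

\begin{theorem}\label{thm:linear}
For every fixed $d\ge2$ and $\phi\ge1$ there are a constant $c>0$ and a
deterministic exact algorithm for the EBSTP with the following property. If the
terminals are independent with densities in $[1/\phi,\phi]$ on the unit cube,
$b\ge\log_2p$ and $k\le cp$, then its expected running time is $(pb)^{O(1)}$.
\end{theorem}

\begin{proof}
Consider the outer search with each level tested through Lemma~\ref{lem:islands},
at a scale with at most $p$ cells. An island $H$ involves $2^{O(|H|)}$ templates
and at most $D|H|$ clusters. By enumerating choices, we compute $k_H$ at a level
of $b'$ bits in time $2^{O(|H|)}\Pi_H(pbb')^{O(1)}$. Let $s$ be the size of the
largest island, or zero if there is none. By Lemma~\ref{lem:outer}, both $b'$ and
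the number of tests at this scale are $2^{O(s)}\cdot O(b)$. By the Cauchy--Schwarz
inequality, the total cost at the scale is at most
\begin{equation}\label{eq:scalecost}
(pb)^{O(1)}\Bigl(1+\sum_H2^{O(|H|)}\Pi_H\Bigr)^2
\le(pb)^{O(1)}\Bigl(1+\sum_H\Lambda^{|H|}\Pi_H^2\Bigr),
\end{equation}
where $\Lambda$ depends only on $d$.

Take $M$ from Lemma~\ref{lem:moment} for this $\Lambda$. Since $1\le k\le cp$, we
can make $p$ as large as needed by taking $c$ small. Let $\lambda_0$ be the least
scale with $ph^d\ge M$. At this scale, $ph^d<2^dM$.

The algorithm first counts the clusters at level $4\lambda_0$. If there are more
than $m$, then $L^\star\ge4\lambda_0$ by Lemma~\ref{lem:assembly}, and it performs
the search just described. By Lemma~\ref{lem:outer}, all visited scales exceed
$\lambda_0$. There are $O(\log p)$ such scales, and at each of them
\eqref{eq:scalecost} has polynomial expectation by Lemma~\ref{lem:moment}.

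If there are at most $m$ clusters, the algorithm uses the search of
Section~\ref{sec:templates} and enumerates all choices. A template with $m'\le m$
leaves has at most $(p/m')^{m'}\le(p/m)^m$ choices, provided $3^dc\le1/e$. The
time is thus at most
\begin{equation}\label{eq:fallback}
2^{O(k)}(p/m)^m(pb)^{O(1)}\le e^{O(c\log(1/c))\,p}\,(pb)^{O(1)} .
\end{equation}

It remains to bound the probability of this case. Let $Y$ count the terminals that
are isolated in $G_{4\lambda_0}(\emptyset)$. A terminal lies within $4\lambda_0$
of a given point with probability at most $\phi(10\lambda_0)^d\le K/p$, where
$K:=\phi(20\gamma)^dM$. For $p\ge2K$, it follows that $\E Y\ge e^{-2K}p$. By the
packing bound used in Lemma~\ref{lem:assembly}, inserting or deleting one terminal
changes $Y$ by at most $3^d+1$. The bounded differences inequality \citep{mcd89}
then gives
\[
\Pr\bigl[Y\le e^{-2K}p/2\bigr]\le e^{-c'p},
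\]
where $c'>0$ depends only on $d$ and $\phi$. Choose $c$ so that
$3^dc\le e^{-2K}/2$ and the exponential factor in \eqref{eq:fallback} is at most
$e^{c'p}$. The second case implies $Y\le m\le3^dcp$, so it contributes only
$(pb)^{O(1)}$ to the expectation.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We studied the exact solution of the EBSTP in an arbitrary fixed dimension when
the terminals carry independent randomness. Three results were obtained.
\begin{enumerate}[leftmargin=*,itemsep=0.3em]
\item For densities bounded by $\phi$ and $b\ge3^dk\log_2p$, the budget leaves the
exponent of $p$: the expected time is $2^{O(k)}(pb)^{O(1)}\phi^{2d+1}$.
\item For densities between two positive constants and $b\ge\log_2p$, the expected
time is polynomial for all budgets up to a constant fraction of $p$.
\item On every instance, the conic feasible region of a fixed topology is
comparable, within a polynomial factor, to the product of its projections.
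\end{enumerate}

These results do not address the worst case for $d\ge3$, and they do not bound the
search trees of the formulations of \citet{bfmp26}. The constants in $2^{O(k)}$
are large, the constant $c$ is small, and we have not implemented the algorithms.
Two directions seem worth pursuing.
\begin{itemize}[leftmargin=*,itemsep=0.3em]
\item The scheme of Section~\ref{sec:branch} branches on the terminal--Steiner
edges that also index the binary variables of those formulations. A coarse version
of its discretization might serve as a bounding and branching rule in a solver.
\item It would be of interest to know whether $O(\log(p\phi))$ random bits per
coordinate suffice in Theorem~\ref{thm:main}, and how large $k/p$ can be in
Theorem~\ref{thm:linear}.
\end{itemize}

\end{document}
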